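# Beyond Rollouts: Instance-Optimal Identity Testing of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a simulator of an episodic system, how many real episodes does it take to decide whether the simulator is exact or misrepresents some policy of interest? When the simulator is a single distribution, Valiant and Valiant answered this for every instance in terms of the $2/3$-norm. To our knowledge, no such answer has been available for Markov decision processes, or even for finite-horizon Markov chains.

We define the *collision-visitation complexity* of a tabular simulator and a class $\Pi$ of target policies. For every simulator and every class, it gives the optimal number of episodes among testers that choose their policies before seeing data. The bounds match up to logarithmic factors, in the episode count and in the accuracy $\epsilon$, and an additive term $\widetilde O(SAH/\epsilon)$. Adaptivity saves at most a further factor of order $\sqrt{\log|\Pi|}$. The characterization therefore holds for all testers when $\Pi$ has polynomial size, and in particular for every Markov chain. It also shows that rolling out the target policy can be polynomially suboptimal.

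## 1 Introduction

Identity testing asks whether data come from a known model or from one that is $\epsilon$-far from it. For a distribution on $S$ points, the worst-case sample complexity is $\Theta(\sqrt S/\epsilon^2)$. Since the model is known, one can ask instead for the complexity of that particular model. Valiant and Valiant (2017) showed that it is essentially $\|p\|_{2/3}/\epsilon^2$, after the largest atom of $p$ and a tail of mass about $\epsilon$ are removed.

In reinforcement learning, the known model is a simulator and the data are real episodes. We study the corresponding question:

> *Which property of a given MDP determines the number of episodes needed to test it?*

Three features separate this problem from the classical one. Errors accumulate along a trajectory. The tester influences which transitions it sees, but only through the dynamics. Finally, the policy that exposes an error is unknown, so the tester may have to search over many patterns of error.

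Our starting point is an idea of Wagenmaker, Simchowitz and Jamieson (2022), developed for policy identification. They price each local uncertainty by the visitation that policies can give it, and they optimize the sampling policy separately from the policy of interest. They also show that the parts of an MDP which are too expensive to sample are, as a group, rarely reached by any policy. Covering the rest costs only a term of order $1/\epsilon$. We use this idea to reduce testing an MDP to a design problem on its visitation vectors.

### 1.1 Our Contributions

- *A complexity measure for testing.* The collision-visitation complexity $\mathcal C(\epsilon)$ is a deterministic optimization problem defined by the simulator and $\Pi$. For Markov chains it yields a generalization of the $2/3$-norm. For contextual bandits it has three distinct regimes.
- *A tester that attains it.* Our tester, **Audit**, uses $\widetilde O(\mathcal C(\epsilon/c_0)+SAH/\epsilon)$ episodes for an absolute constant $c_0$. It draws all its policies before seeing data. We call such testers *planned*.
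- *A lower bound for every instance.* No planned tester does better, up to logarithms and the additive term. No power of the horizon is lost in the leading term. The same lower bound, divided by $\sqrt{\log(e|\Pi|)}$, holds for adaptive testers.

**A Motivating Example.** Suppose that each of $A$ actions flips a fair coin in the simulator, and that the target policy picks an action uniformly. Rolling out this policy spreads the samples over all the coins. Biases of order $\epsilon$ with random signs then stay hidden until there are about $\sqrt A/\epsilon^2$ episodes. Choosing one coin at random and flipping it repeatedly exposes these biases after about $1/\epsilon^2$ episodes.

**Proposition 1 (Informal).** *In this example, for small $\epsilon$, Audit uses $\widetilde O(1/\epsilon^2)$ episodes. Every tester that runs a non-random list of policies needs $\widetilde\Omega(\sqrt A/\epsilon^2)$.*

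Our results concern the number of real episodes, and we do not claim that $\mathcal C$ can be computed efficiently in general. For exponentially large $\Pi$, we determine the complexity of planned testers but leave a possible gap for adaptive ones.

### 1.2 Organization

Sections 2 and 3 cover earlier work and notation. Section 4 states and interprets the main theorems. Section 5 returns to the example, and Section 6 describes the tester and the arguments. Section 7 lists open questions. The appendices contain complete proofs.

## 2 Related Work

**Instance-Optimal Testing of Distributions.** The theorem of Valiant and Valiant (2017) has been reformulated and extended by Diakonikolas and Kane (2016), Blais et al. (2019), and Balakrishnan and Wasserman (2019). These works assume independent samples from one distribution. We borrow the bucketing of outcomes by probability (Batu et al., 2001; Diakonikolas and Kane, 2016) and the random-sign alternatives of Paninski (2008).

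**Markov Chains and Graphical Models.** Daskalakis et al. (2018), Wolfer and Kontorovich (2020), and Chan et al. (2021) test a chain from one uncontrolled trajectory. They use spectral or row-wise distances, and their bounds involve hitting, mixing or cover times. Canonne et al. (2017) and Daskalakis and Pan (2017) give worst-case bounds for Bayesian networks, and Acharya et al. (2018) allow interventions. We use total variation between trajectory laws and prove a lower bound for each reference model.

**Collections of Distributions.** Levi et al. (2013) distinguish between choosing which distribution to sample and being given one at random. Our motivating example is an instance of that distinction. An MDP lies between the two models. Our division of the budget across scales is Levin's work-investment strategy (see Goldreich, 2014).

**Instance-Dependent Reinforcement Learning.** Following Wagenmaker et al. (2022), instance-dependent bounds for learning to act were developed by Wagenmaker and Jamieson (2022), Al-Marjani et al. (2023), and Wagenmaker and Foster (2023). Ariu et al. (2025) test whether a policy's value exceeds a threshold, using a generative model and letting the error probability tend to zero. We work at constant error probability, where factors such as the classical $\sqrt S$ determine the answer.

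**Learning the Model.** Reward-free exploration (Li et al., 2024; Ridel and Cohen, 2026) and active model estimation (Gu et al., 2026) estimate the transitions. We use the log-barrier design from the former works as a short route to the reachability property of Wagenmaker et al. (2022).

**Structured Detection.** Addario-Berry et al. (2010) analyze scan tests and second-moment lower bounds for families of planted sets. Our Lemma D.2 connects these two methods, up to logarithms, for arbitrary nonnegative signals. It is similar in spirit to the second-moment proof of the spread lemma by Mossel et al. (2022).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The absolute constant $c$ may change between lines, while numbered constants are fixed. Throughout, $\epsilon\in(0,1)$ and $\iota=\log(eSAH/\epsilon)$. A tilde hides powers of $\iota$.

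**Markov Decision Processes.** There are $S$ states, a fixed initial state, and at most $A$ available actions at each state and step. An episode is a sequence $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Finitely supported rewards can be included in the state.

A *row* is a triple $x=(h,s,a)$, and an *edge* is a pair $z=(x,s')$. The known simulator gives edge $z$ the transition probability $p_z$, and the real system gives it $q_z$. For a set $E$ of edges in one row, let $p(E)=\sum_{z\in E}p_z$, and likewise for $q$.

Policies may be randomized and history-dependent, so a mixture of policies is a policy. The trajectory laws of $\pi$ are $\mathbb P_p^\pi$ and $\mathbb P_q^\pi$. We write $\mathbb E^\pi$ for expectation under $\mathbb P_p^\pi$, and $w_x^\pi$ for the probability that $\pi$ visits $x$ in the simulator. Sums over rows include only those that some policy reaches in the simulator. Their number is $N\le SAH$.

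**Groups.** For a reachable row $x$ and an integer $j\ge1$, the edges of $x$ with $2^{-j-1}<p_z\le2^{-j}$ form a *group*, if there are any. An edge with $p_z>1/2$ is *dominant* and belongs to no group. Let $\mathcal G$ be the set of groups. For a group $g$ in row $x$, define
$$k_g=|g|,\qquad p_g=p(g),\qquad w_g^\pi=w_x^\pi p_g,\qquad v_g^\pi=w_g^\pi/\sqrt{k_g}.$$
For $z\in g$, the probability $p_z$ is within a factor of two of $p_g/k_g$. When an edge or group appears in a formula with $x$, the symbol $x$ denotes its row.

**Identity Testing Problem.** Given a nonempty class $\Pi$ of target policies, let
$$\operatorname{dist}(p,q)=\sup_{\pi\in\Pi}\operatorname{TV}(\mathbb P_p^\pi,\mathbb P_q^\pi).$$
A tester runs at most $K$ real episodes, using any policies, including policies outside $\Pi$. With probability at least $2/3$, it must accept if $q=p$ and reject if $\operatorname{dist}(p,q)\ge\epsilon$.

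Let $K_{\rm adapt}(\epsilon)$ be the least $K$ for which a tester exists. Let $K_{\rm plan}(\epsilon)\ge K_{\rm adapt}(\epsilon)$ be the least $K$ when the list of policies must be drawn before the first episode.

## 4 Instance-Dependent Identity Testing

A *profile* is a vector $u\in[0,1]^{\mathcal G}$. Its entry $u_g$ represents the mean squared relative error of the transition probabilities in $g$. Let $U$ be the sum of $u_g$ over the groups crossed by an episode, and put
$$D_\pi(u)=\mathbb E^\pi\min\{1,\sqrt U\},\qquad \mathcal U(\epsilon)=\Big\{u:\sup_{\pi\in\Pi}D_\pi(u)\ge\epsilon\Big\}.$$

**Definition 4.1 (Collision-Visitation Complexity).** An *audit* $\alpha=(\mu,\mathcal B)$ consists of a policy $\mu$ and a finite nonempty set $\mathcal B$ of nonnegative unit vectors in $\mathbb R^{\mathcal G}$. Its score is
$$\operatorname{score}_\alpha(u)=\frac{\max_{b\in\mathcal B}\langle b,v^\mu\circ u\rangle}{\sqrt{\log(e|\mathcal B|)}}.$$
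The collision-visitation complexity is
$$\mathcal C(\epsilon)=\inf_\rho\ \max_{u\in\mathcal U(\epsilon)}\ \frac1{\mathbb E_{\alpha\sim\rho}\operatorname{score}_\alpha(u)},$$
where $\rho$ ranges over finitely supported distributions on audits. Define $\mathcal C_0(\epsilon)$ in the same way, with $\|v^\mu\circ u\|$ in place of the score. Both are zero if $\mathcal U(\epsilon)$ is empty.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every simulator, every $\Pi$ and every $\epsilon$,*
$$K_{\rm plan}(\epsilon)\lesssim\iota^5\,\mathcal C(\epsilon/c_0)+\iota^4N/\epsilon.$$

**Theorem 3.** *Let $\epsilon'=400\,\epsilon\log(e/\epsilon)$. For every simulator, every $\Pi$ and every $\epsilon$,*
$$K_{\rm plan}(\epsilon)+\iota^2N/\epsilon\ \gtrsim\ \iota^{-3/2}\,\mathcal C(\epsilon'),$$
$$K_{\rm adapt}(\epsilon)+\iota^2N/\epsilon\ \gtrsim\ \iota^{-1/2}\,\mathcal C_0(\epsilon').$$

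The proofs are in Appendices C and D.

### 4.1 Interpreting the Complexity

In $K$ episodes, the policy $\mu$ obtains about $Kw_g^\mu$ samples from group $g$, which is nearly uniform on $k_g$ edges. A collision statistic on these samples moves by about $Kv_g^\mu u_g$ standard deviations. A unit vector $b$ pools this evidence across groups. Searching over $\mathcal B$ raises the rejection threshold by $\sqrt{\log(e|\mathcal B|)}$. The score is thus the evidence gained per episode, and $\mathcal C_0$ describes the cost when the search is free.

**Proposition 4.**
1. *The function $\epsilon^2\mathcal C(\epsilon)$ is nonincreasing and is at most $N^{3/2}S$.*
2. *For finite $\Pi$, we have $\mathcal C_0(\epsilon)\le\mathcal C(\epsilon)\le\sqrt{\log(e|\Pi|)}\,\mathcal C_0(\epsilon)$.*

By the first part, once $\mathcal C$ is positive it grows at least as fast as $\epsilon^{-2}$ as $\epsilon$ decreases, so $N/\epsilon$ is of lower order. By the second part, Theorems 2 and 3 characterize adaptive testing whenever $\log|\Pi|$ is polynomial in $\iota$.

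**Proposition 5 (Markov Chains).** *Suppose that $A=1$. Then $1/\mathcal C(\epsilon)=\min_{u\in\mathcal U(\epsilon)}\|v\circ u\|$, which is a convex program. Define*
$$\Psi=\inf_{f>0}\ \mathbb E[1/f]\,\Big(\sum_gk_g\,\mathbb E[f\mid\text{the episode crosses }g]^2\Big)^{1/2},$$
*where $f$ ranges over positive functions of the trajectory. Then $\mathcal C(\epsilon)\le\Psi/\epsilon^2$, with equality for all sufficiently small $\epsilon$. If also $H=1$, then $\Psi$ is within a constant factor of $\big(\sum_{z:p_z\le1/2}p_z^{2/3}\big)^{3/2}$.*

For a single distribution we have $N=1$, so the additive term is $\widetilde O(1/\epsilon)$. The theorem of Valiant and Valiant also has a $1/\epsilon$ term, and it also evaluates its two bounds at different accuracies.

The next example has exponentially many target policies.

**Proposition 6 (Contextual Bandits).** *Let $H=2$. A single initial action leads uniformly to one of $S\ge2$ states. There, each of $A$ actions leads uniformly to one of two states. Let $\Pi$ consist of all deterministic policies, and put*
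$$\Gamma=\max\{A,\min\{S,A\sqrt S\}\}.$$
*Then $\Gamma/\epsilon^2\lesssim\mathcal C(\epsilon)\lesssim\sqrt\iota\,\Gamma/\epsilon^2$. For $\epsilon\le c/(SA)^2$, both $K_{\rm plan}(\epsilon)$ and $K_{\rm adapt}(\epsilon)$ are $\widetilde\Theta(\Gamma/\epsilon^2)$.*

In particular, increasing the number of actions from $\sqrt S$ to $S$ leaves the cost of this test unchanged up to logarithms.

**Remark 4.1 (The Additive Term).** Theorem 2 fails without its additive term. Let $S=2$ and $H=1$, let all $A$ actions be deterministic, and let $\Pi$ contain every action. There are no groups, so $\mathcal C=0$. Under the null, some action is played at most $K/A$ times in expectation. Diverting that action with probability $\epsilon$ changes the law of the data by at most $\epsilon K/A$. Hence $K\ge A/(3\epsilon)=N/(3\epsilon)$.

## 5 Rollouts are Suboptimal for Testing

**Definition 5.1 (Fixed-List Tester).** A fixed-list tester runs a non-random list of possibly stochastic policies and then analyzes the data arbitrarily. The list may depend on $p$, $\Pi$ and $\epsilon$.

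This definition includes rolling out the target policy. It also includes collecting independent episodes from any one exploration policy.

**Instance Class 5.1.** Let $H=1$ and $S=2$. Each of $A$ actions leads to either state with probability $1/2$. The only target policy is uniform over actions.

**Proposition 7 (Formal Statement of Proposition 1).** *On Instance Class 5.1 with $\epsilon\le c/A$, we have $K_{\rm plan}(\epsilon)=\widetilde O(1/\epsilon^2)$. Every fixed-list tester needs $\widetilde\Omega(\sqrt A/\epsilon^2)$ episodes.*

The separation comes from the convexity of the score in the visitation vector. Drawing a policy once and repeating it produces more collisions than drawing a new one in each episode, although the average visitation is the same. This is why $\mathcal C$ optimizes over distributions on policies.

## 6 Algorithm and Proof Sketch

### 6.1 Algorithm Intuition

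**Removing Groups That Are Hard to Reach.** Let $\mu_0$ maximize $\sum_x\log w_x^\mu$, and put $\gamma=\epsilon/(c_1\iota N)$. Call a group *heavy* if $w_g^{\mu_0}\ge\gamma$, and *light* otherwise. Let $\mathcal L_x$ consist of the edges of $x$ that lie in light groups or have $p_z=0$.

In the simulator, every policy crosses the light groups with total probability much less than $\epsilon$. Meanwhile, $\widetilde O(N/\epsilon)$ episodes of $\mu_0$ visit every heavy group many times. This is the reachability idea of Wagenmaker et al. (2022), applied to groups of edges. It lets both our upper and our lower bounds replace visit counts by their expectations.

**From Local Errors to Trajectories.** Counting detects a heavy group whose mass has doubled, or a set $\mathcal L_x$ that has gained substantial mass. If neither has happened, the log-likelihood ratio of an episode is close to a martingale. Square-function inequalities then bound total variation by $D_\pi(u)$, with no factor of $H$.

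**Investing at Every Scale.** A good expected score may come from many moderately informative audits or from a few highly informative ones. We cover both cases by running many short audits and fewer long ones.

### 6.2 Detailed Algorithm Description and Proof Sketch

Let $\Lambda=c_3\iota^3$. The constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order. For $\lambda>0$, define
$$\psi_\lambda(k)=\mathbf 1\{k\ge\lambda\}-\mathbb P(\operatorname{Poi}(\lambda)\ge\lambda).$$

**Algorithm 1: Audit**

1. **Plan.** Put $C=\mathcal C(\epsilon/c_0)$. If $C=0$, use no audits. Otherwise, choose $\rho$ whose expected score is at least $1/(2C)$ throughout $\mathcal U(\epsilon/c_0)$, and let $J=\lceil\log_2(4CH)\rceil$. For each $j=0,\dots,J$, draw $4(J+1)2^j$ independent audits from $\rho$, each with budget $4C2^{-j}$. List the audits and budgets as $(\mu_i,\mathcal B_i,\tau_i)$, and set
$$n_x=\Lambda\Big(\frac{w_x^{\mu_0}}\gamma+\sum_i\tau_iw_x^{\mu_i}\Big),\qquad K_1=\Lambda\Big(\frac1\gamma+\sum_i\tau_i\Big).$$

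2. **Collect.** Run $\lceil8K_1\rceil$ episodes of the mixture policy with visitation vector $n/K_1$. Call a row *active* if $w_x^{\mu_0}\ge\gamma$. At each active row, use the earliest outcomes to fill two batches with independent $\operatorname{Poi}(n_x)$ sizes. Reject if a batch cannot be filled. Let $O_z$ and $O'_z$ be the edge counts in the two batches.

3. **Count.** In each active row, examine the following sets $E$: each heavy group, each single edge of a heavy group, and $\mathcal L_x$. Reject if $|\sqrt{O(E)}-\sqrt{n_xp(E)}|>3\sqrt\iota$ for any of them.

4. **Scan.** Put $\lambda_z=n_xp_z$, $\lambda_g=n_xp_g/k_g$, $r_g=\min\{1,\lambda_g\}$, and $T_z=\psi_{\lambda_z}(O_z)\psi_{\lambda_z}(O'_z)$. For every $i$ and $b\in\mathcal B_i$, with $\beta=\log(e|\mathcal B_i|)$, compute
$$Z_b=\sum_{g\text{ heavy}}\theta_g\sum_{z\in g}T_z,\qquad \theta_g=\min\Big\{\frac{b_g}{r_g\sqrt{k_g}},\frac1{\sqrt\beta}\Big\}.$$
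Reject if some $Z_b\ge c_2\iota\sqrt\beta$. Otherwise accept.

A shortage of visits is itself grounds for rejection, so the analysis never needs the visitation probabilities of the real system. The cap on $\theta_g$ gives Gaussian tails at the level required by the scan, even when collisions are rare.

For the lower bounds, we perturb the edges by a profile with independent random signs. The first-order evidence then cancels, and the remaining evidence is described by a nonnegative vector $y\approx Kv^\mu\circ u$. Lemma D.2 shows that if every scan has a small expected value on $y$, then the second moment of the likelihood ratio is bounded outside an event of small probability. Thus no planned test succeeds where all audits fail. For adaptive testers, we follow the likelihood ratio of a single profile through time.

## 7 Conclusion

The collision-visitation complexity extends instance-optimal identity testing from distributions to finite-horizon Markov chains and MDPs. Several questions remain.

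- Can adaptivity improve on $\mathcal C$ by more than logarithms when $\Pi$ is exponentially large? Proposition 6 rules this out in one case.
- What is the complexity when $N/\epsilon$ dominates? Remark 4.1 shows that this term is sometimes necessary, but it need not be sharp on every instance.
- For which simulators can a nearly optimal distribution of audits be found in polynomial time?

## Appendix A: Interpreting the Collision-Visitation Complexity

Assume that $\mathcal U(\epsilon)$ is nonempty. It is compact. Since $\|v^\mu\|\le H$, all scores are bounded by $H$ and are $H$-Lipschitz in the supremum norm. Sion's minimax theorem, followed by discretization, gives
$$\frac1{\mathcal C(\epsilon)}=\inf_\nu\sup_\alpha\mathbb E_\nu\operatorname{score}_\alpha(u),\qquad \frac1{\mathcal C_0(\epsilon)}=\inf_\nu\sup_\mu\mathbb E_\nu\|v^\mu\circ u\|.\tag{A.1}$$
Here $\nu$ ranges over finitely supported distributions on $\mathcal U(\epsilon)$.

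**Proof of Proposition 4.** If $u\in\mathcal U(\epsilon)$ and $0<t\le1$, then $t^2u\in\mathcal U(t\epsilon)$. Scores are homogeneous, so $\mathcal C(t\epsilon)\ge\mathcal C(\epsilon)/t^2$.

Lemma B.1 gives $w_x^{\mu_0}\ge w_x^\pi/N$. Also $k_g\le S$ and $|\mathcal G|\le NS$. On $\mathcal U(\epsilon)$, the audit consisting of $\mu_0$ and the constant unit vector therefore has score at least
$$\frac{\sup_{\pi\in\Pi}\mathbb E^\pi U}{N^{3/2}S}\ge\frac{\epsilon^2}{N^{3/2}S}.$$

Cauchy–Schwarz gives $\mathcal C_0\le\mathcal C$. For the other inequality, fix $\nu$ and assign each profile a policy $\pi(u)\in\Pi$ with $D_{\pi(u)}(u)\ge\epsilon$. The function $D_\pi$ is concave, so $\bar u_\pi=\mathbb E_\nu[u\mid\pi(u)=\pi]$ lies in $\mathcal U(\epsilon)$. Given $\mu$, let $b_\pi$ be the unit vector along $v^\mu\circ\bar u_\pi$, or any nonnegative unit vector if this is zero. For $\alpha=(\mu,\{b_\pi\})$,
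$$\mathbb E_\nu\|v^\mu\circ\bar u_{\pi(u)}\|=\mathbb E_\nu\langle b_{\pi(u)},v^\mu\circ u\rangle\le\sqrt{\log(e|\Pi|)}\ \mathbb E_\nu\operatorname{score}_\alpha(u).$$
Now apply (A.1). ∎

**Proof of Proposition 5.** There is only one policy, so Proposition 4 gives $\mathcal C=\mathcal C_0$ and the first claim. If there are no groups, then $\Psi=\mathcal C=0$. Otherwise, let
$$F(f)=\Big(\sum_gk_g\mathbb E[f\mid g]^2\Big)^{1/2}.$$
We have $\mathbb E\sqrt U=\inf_f\frac12\mathbb E[fU+1/f]$ and $\mathbb E[fU]=\sum_gv_gu_g\sqrt{k_g}\,\mathbb E[f\mid g]$. Sion's theorem, followed by optimization over the scale of $f$, gives
$$\max_{u\ge0,\ \|v\circ u\|\le1}\mathbb E\sqrt U=\inf_f\tfrac12\big(F(f)+\mathbb E[1/f]\big)=\sqrt\Psi.$$
By homogeneity, $\|v\circ u\|\ge\epsilon^2/\Psi$ on $\mathcal U(\epsilon)$. The maximizer multiplied by $\epsilon^2/\Psi$ attains equality once $\epsilon$ is small enough that $U\le1$ on every trajectory.

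When $H=1$, we may take $f$ constant on groups and let it tend to infinity on a dominant edge. Hölder's inequality and its equality case give $\Psi=(\sum_gp_g^{2/3}k_g^{1/3})^{3/2}$. Each summand is within a constant factor of $\sum_{z\in g}p_z^{2/3}$. ∎

**Proof of the bounds on $\mathcal C$ in Proposition 6.** The first row is one group, with $v_0=1/\sqrt S$. Every other row is a group with $v_{sa}^\mu=\mu(a|s)/(\sqrt2S)$. Put $m_s=\max_au_{sa}$. If $u\in\mathcal U(\epsilon)$, then $u_0\ge\epsilon^2/4$ or $\sum_sm_s\ge S\epsilon^2/4$.

In the first case, the coordinate vector of the first group scores at least $\epsilon^2/(4\sqrt S)$. For the second case, draw a deterministic policy uniformly and consider two audits.

- The unit vector that is constant on the policy's $S$ second-step groups has expected score $\gtrsim\epsilon^2/(A\sqrt S)$.
- The set of all coordinate vectors has expected score $\gtrsim\epsilon^2/(\sqrt\iota\max\{A,S\})$. To see this, fix a maximizing action in each of the $\min\{A,S\}$ states with largest $m_s$. For each such state, with probability at least $1/(eA)$ it is the only one whose fixed action is selected.

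Mixing the three types of audit proves the upper bound, since $\Gamma=\min\{A\sqrt S,\max\{A,S\}\}\ge\sqrt S$.

For the lower bound, choose independent uniform actions $a_s$. Put $u_{sa_s}=\epsilon^2$ and set all other entries to zero. For a nonnegative unit vector $b$, the sum $\sum_sb_{sa_s}\mu(a_s|s)$ has mean at most $\sqrt S/A$. Its terms are independent, and their squared ranges sum to at most one. By Hoeffding's lemma, its expected maximum over $\mathcal B$ is at most $\sqrt S/A+\sqrt{\log|\mathcal B|}$. Hence
$$\mathbb E\operatorname{score}_\alpha(u)\lesssim\epsilon^2\Big(\frac1{A\sqrt S}+\frac1S\Big).$$
Also $\mathbb E\|v^\mu\circ u\|\le\mathbb E\|v^\mu\circ u\|_1\le\epsilon^2/A$, so $\mathcal C_0(\epsilon)\ge A/\epsilon^2$. Equation (A.1) completes the bounds on $\mathcal C$. The adaptive claim is proved in Appendix E. ∎

## Appendix B: MDP Technical Results

Put $\eta=N\gamma(\lceil\log_2(S/\gamma)\rceil+1)$.

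**Lemma B.1 (Reachability of Light Groups).** *For every policy $\pi$ and every row $x$,*
$$\sum_{x'}\frac{w_{x'}^\pi}{w_{x'}^{\mu_0}}\le N,\qquad w_x^{\mu_0}p(\mathcal L_x)\le\frac\eta N,\qquad \sum_{x'}w_{x'}^\pi p(\mathcal L_{x'})\le\eta.$$

*Proof.* The visitation vectors form a polytope containing a strictly positive point. The first inequality is the first-order optimality condition for $\mu_0$. A light group at scale $j$ has $w_g^{\mu_0}\le\min\{\gamma,S2^{-j}\}$, and summing over $j$ gives the second. Together they imply the third. ∎

We use four martingale inequalities. Let $X=(X_h)$ be a finite sequence in which $X_h$ is $\mathcal F_{h+1}$-measurable.

- (M1) $\mathbb E\|X\|\le2\,\mathbb E(\sum_h\mathbb E[X_h^2\mid\mathcal F_h])^{1/2}$ (Burkholder, 1973).
- (M2) $\mathbb E(\sum_h\mathbb E[X_h\mid\mathcal F_h]^2)^{1/2}\le2\,\mathbb E\|X\|$ (Lépingle, 1978).

If also $\mathbb E[X_h\mid\mathcal F_h]=0$, then:

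- (M3) $\mathbb E|\sum_hX_h|\lesssim\mathbb E\|X\|$ (Davis, 1970).
- (M4) $\mathbb P(\|X\|>t)\le3\,\mathbb E|\sum_hX_h|/t$ (Burkholder, 1973).

Write $\delta_z=q_z/p_z-1$ when $p_z>0$, and let $z_h$ be the $h$-th edge of an episode.

**Lemma B.2.** *Suppose that $q(g)\le2p_g$ for every heavy group, and that $w_x^{\mu_0}q(\mathcal L_x)\le3\eta/N$ for every row. Define*
$$u_g=\min\Big\{1,\ \frac1{p_g}\sum_{z\in g}p_z\delta_z^2\Big\}$$
*on heavy groups, and $u_g=0$ on light groups. There is an absolute constant $c_*\ge1$, independent of $c_1$, such that for every $\pi$,*
$$\operatorname{TV}(\mathbb P_p^\pi,\mathbb P_q^\pi)\le c_*(D_\pi(u)+\eta).$$

*Proof.* Work under $\mathbb P_p^\pi$, and let $\mathcal F_h$ contain the history through $a_h$. Let $\bar u$ equal $u$ on heavy groups and one on light groups. Extend it to edges, with value zero outside groups, and let $\bar U=\sum_h\bar u(z_h)$. By Lemma B.1, $\bar D:=D_\pi(\bar u)\le D_\pi(u)+\eta$.

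Call an edge *wild* if $\bar u(z)=1$ or $p_z=0$. Define
$$I_h=\mathbf 1\Big\{\sum_{i<h}\bar u(z_i)<1\Big\},\qquad Y_h=I_h\,\delta_{z_h}\mathbf 1\{z_h\text{ is not wild}\}.$$
Let $E_h$ be the set of wild edges in the current row. Since both transition distributions sum to one, the hypotheses give
$$d_h:=|\mathbb E[Y_h\mid\mathcal F_h]|=I_h|q(E_h)-p(E_h)|\le I_hp(E_h)+\frac{3\eta}{Nw_{x_h}^{\mu_0}}.$$
At most one wild edge is crossed while $I_h=1$, and crossing one forces $\bar U\ge1$. Thus $\mathbb E\sum_hd_h\le\bar D+3\eta$.

Split $Y_h=Y'_h+Y''_h$ according to whether $z_h$ lies in a group or is dominant. Apply (M1) to the filtration that also reveals the group of $z_h$, if any, at time $h$. This gives
$$\mathbb E\|Y'\|\le2\,\mathbb E\Big(\sum_hI_h\bar u(z_h)\Big)^{1/2}\le2\sqrt2\,\bar D.$$
A dominant edge has probability above $1/2$, and its error is minus the sum of the other errors in its row. Hence $|Y''_h|\le2\,\mathbb E[|Y'_h|\mid\mathcal F_h]+2d_h$. By (M2), $\mathbb E\|Y\|\lesssim\bar D+\eta$. Applying (M3) to the centered sequence gives $\mathbb E|\sum_hY_h|\lesssim\bar D+\eta$.

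The total variation distance is $\mathbb E(1-L)_+$, where $L=\prod_h(1+\delta_{z_h})$. If $\bar U<1$, then $Y_h=\delta_{z_h}$ for every $h$. If also $\|Y\|\le1/2$, then $1-L\le-\log L\le|\sum_hY_h|+\|Y\|^2$. In all cases, therefore,
$$(1-L)_+\le\mathbf 1\{\bar U\ge1\}+\Big|\sum_hY_h\Big|+2\|Y\|.$$
Taking expectations proves the lemma. ∎

Set $c_0=2c_*$. Since $\eta\lesssim\epsilon(1+\log c_1)/c_1$, we can choose $c_1$ so that $\eta\le\epsilon/c_0$.

Given a profile $u$, let $\xi_z=\sqrt{u_g}/2$ on each heavy group $g$, and let $\xi_z=0$ on all other edges. For independent uniform signs $\sigma_z$, define
$$q_z^{u,\sigma}=\frac{p_z(1+\sigma_z\xi_z)}{1+m_x},\qquad m_x=\sum_{z\text{ in }x}p_z\sigma_z\xi_z.$$

**Lemma B.3.** *If $u\in\mathcal U(\epsilon')$, then $\operatorname{dist}(p,q^{u,\sigma})\ge\epsilon$ with probability at least $1/3$.*

*Proof.* Set $u$ to zero on light groups. This leaves $q^{u,\sigma}$ unchanged and reduces each $D_\pi(u)$ by at most $\eta\le\epsilon$. Choose $\pi\in\Pi$ with $D:=D_\pi(u)\ge384\,\epsilon\log(e/\epsilon)$.

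For an edge in a group, $\delta_z=(\sigma_z\xi_z-m_x)/(1+m_x)$. The coefficient of $\sigma_z$ in the numerator is $\xi_z(1-p_z)\ge\xi_z/2$, and the denominator is at most $3/2$. Whatever the other signs, $|\delta_z|\ge\sqrt{u_g}/6$ with probability at least $1/2$.

Let $U^\sigma\le U$ count only the edges with this property. By concavity,
$$\min\{1,\sqrt{U^\sigma}\}\ge(U^\sigma/U)\min\{1,\sqrt U\}\quad\text{when }U>0.$$
Thus $\mathbb E^\pi\min\{1,\sqrt{U^\sigma}\}$ lies in $[0,D]$ and has mean at least $D/2$ over the signs. It is at least $D/4$ with probability at least $1/3$. Fix such signs. Then $V=(\sum_h\delta_{z_h}^2)^{1/2}$ satisfies $\mathbb E^\pi\min\{1,V\}\ge D/24$.

Let $\Delta$ be the total variation distance under $\pi$, and let $L_h=\prod_{i\le h}(1+\delta_{z_i})$. This martingale has increments $L_{h-1}\delta_{z_h}$ and satisfies $\mathbb E^\pi|L_H-1|=2\Delta$. Doob's inequality gives $\mathbb P(\min_hL_h<1/2)\le4\Delta$. By (M4), for $t\le1$,
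$$\mathbb P(V>t)\le4\Delta+12\Delta/t\le16\Delta/t.$$
Integrating $\min\{1,16\Delta/t\}$ over $[0,1]$ gives $D/24\le16\Delta\log(e/\Delta)$. The right side is increasing on $(0,1]$, so $\Delta\ge\epsilon$. ∎

## Appendix C: Proof of Theorem 2

We use the Chernoff bound
$$\mathbb P\big(|\sqrt{\operatorname{Poi}(\lambda)}-\sqrt\lambda|\ge t\big)\le2e^{-t^2}.\tag{C.1}$$

**Lemma C.1.** *Let $X\sim\operatorname{Poi}(\lambda')$, $\Delta=|\mathbb E\psi_\lambda(X)|$ and $r=\min\{1,\lambda\}$. Then*
$$\Delta\gtrsim\min\Big\{1,\frac{|\lambda'-\lambda|}{\max\{1,\sqrt\lambda\}}\Big\},\qquad \mathbb E\psi_\lambda(X)^2\le2r+\Delta.$$
*If $\lambda'=\lambda$, the second moment is at most $r$.*

*Proof.* The derivative of $\mathbb P(\operatorname{Poi}(t)\ge\lambda)$ in $t$ is $\mathbb P(\operatorname{Poi}(t)=k)$, where $k=\lceil\lambda\rceil-1$. If $\lambda\le1$, it is at least $e^{-3/2}$ for $0\le t\le\lambda+1/2$. If $\lambda>1$ and $|t-\lambda|\le\sqrt\lambda/2$, Stirling's bound shows that it is at least
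$$\frac{e^{-(k-t)^2/t}}{e\sqrt k}\gtrsim\frac1{\sqrt\lambda}.$$
Integration and monotonicity give the first claim. For the others, let $P=\mathbb P(\operatorname{Poi}(\lambda)\ge\lambda)\le r$. The second moment is at most $\mathbb P(X\ge\lambda)+P$, and it equals $P(1-P)$ when $\lambda'=\lambda$. ∎

Generate the successive outcomes of each row from an independent i.i.d. table. Define the two batches from these tables, even when the episodes fail to fill them. Given the plan, all counts $O_z,O'_z$ are then independent, with laws $\operatorname{Poi}(n_xq_z)$. The algorithm rejects exactly when there is a shortage or when Step 3 or 4 rejects these counts.

**Sample complexity.** Proposition 4 gives $J\lesssim\iota$. Thus $\sum_i\tau_i\lesssim\iota^2C$, which yields the stated number of episodes. The number of audits is at most $e^{c\iota}$.

**Acceptance when $q=p$.** Active rows have $n_x\ge\Lambda$. The number of visits to such a row is binomial with mean at least $8n_x$, while its batches require $\operatorname{Poi}(2n_x)$ outcomes. The probability of any shortage is at most $2Ne^{-c\Lambda}\le0.01$.

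Step 3 examines at most $3NS$ sets, so (C.1) bounds its rejection probability by $0.01$.

Each $Z_b$ is a sum of independent centered terms bounded by $1/\sqrt\beta$. By Lemma C.1, its variance is at most $4\sum_g\theta_g^2k_gr_g^2\le4$. For $c_2\ge24$, Bernstein's inequality gives
$$\mathbb P(Z_b\ge c_2\iota\sqrt\beta)\le e^{-c_2\iota\beta}.$$
For sufficiently large $c_2$, a union bound over all audits and vectors contributes at most $0.01$.

**Rejection when $\operatorname{dist}(p,q)\ge\epsilon$.** By (C.1), Step 3 rejects with probability at least $0.99$ unless
$$|\sqrt{n_xq(E)}-\sqrt{n_xp(E)}|\le6\sqrt\iota\quad\text{for every examined }E.\tag{C.2}$$

Condition (C.2) implies the hypotheses of Lemma B.2. For a heavy group, $n_xp_g\ge\Lambda$, so $q(g)\le2p_g$. For an active row,
$$w_x^{\mu_0}q(\mathcal L_x)\le2w_x^{\mu_0}p(\mathcal L_x)+72\iota\gamma/\Lambda\le3\eta/N.$$
For an inactive row, the required bound follows from $w_x^{\mu_0}<\gamma\le\eta/N$. If $q$ violates these hypotheses, then (C.2) fails for every plan and we are done. Otherwise, the profile $u$ of Lemma B.2 lies in $\mathcal U(\epsilon/c_0)$. In particular $C>0$. The profile does not depend on the plan.

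Let $X=4C\operatorname{score}_\alpha(u)$ for $\alpha\sim\rho$. Then $\mathbb EX\ge2$ and $X\le2^J$, so $X\le1+\sum_{j=0}^J2^j\mathbf 1\{X\ge2^j\}$. For some $j$, therefore, $\mathbb P(X\ge2^j)\ge2^{-j}/(J+1)$. With probability at least $1-e^{-4}$, the plan contains an audit with $\tau_i\operatorname{score}_{\alpha_i}(u)\ge1$.

Fix such a plan. We may assume that (C.2) holds. Put $y_g=\sqrt{k_g}\lambda_gu_g$. Since $y_g\ge\Lambda\tau_iv_g^{\mu_i}u_g$, some $b\in\mathcal B_i$ satisfies
$$\langle b,y\rangle\ge\Lambda\sqrt\beta.\tag{C.3}$$

For an edge of a heavy group, (C.2) gives $\lambda_z|\delta_z|\le48\iota\max\{1,\sqrt{\lambda_z}\}$. Lemma C.1 then implies $\mathbb ET_z\gtrsim\iota^{-2}r_g\lambda_z\delta_z^2$. We also have $\lambda_gu_g\lesssim\iota^2r_g$. This follows from $u_g\le1$ when $\lambda_g\le1$, and from the bound on $\delta_z$ otherwise. Consequently,
$$\sum_{z\in g}\mathbb ET_z\gtrsim\iota^{-2}r_g\sqrt{k_g}\,y_g\gtrsim\iota^{-4}y_g^2.$$

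A group with $\theta_g<1/\sqrt\beta$ thus contributes $\gtrsim\iota^{-2}b_gy_g$ to $\mathbb EZ_b$. Every other heavy group contributes $\gtrsim\iota^{-4}y_g^2/\sqrt\beta$. By (C.3) and Cauchy–Schwarz, either the groups of the first kind have $\sum b_gy_g\ge\Lambda\sqrt\beta/2$, or those of the second kind have $\sum y_g^2\ge\Lambda^2\beta/4$. In both cases $\mathbb EZ_b\gtrsim c_3\iota\sqrt\beta$.

Finally, Lemma C.1 gives $\mathbb ET_z^2\le32r_g^2+2\,\mathbb ET_z$. Since $\theta_g\le1$, it follows that $\operatorname{Var}Z_b\le32+2\,\mathbb EZ_b$. For sufficiently large $c_3$, Chebyshev's inequality shows that Step 4 rejects with probability at least $0.99$. The overall rejection probability is at least $0.99(1-e^{-4})>2/3$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Poisson Clocks

Assume that $\mathcal U(\epsilon')$ is nonempty. Repeat the tester a constant number of times so that both error probabilities are at most $0.01$, and pad it to exactly $K$ episodes. By Proposition 4, we may assume that $K\lesssim N^{3/2}S/\epsilon^2$. For every $u\in\mathcal U(\epsilon')$, Lemma B.3 shows that the tester rejects $q^{u,\sigma}$ with probability at least $0.33$, averaged over $\sigma$.

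Give each edge an independent Poisson process of rate $p_z(1+\sigma_z\xi_z)$, with $\xi=0$ under the null. When the tester visits a row, advance that row's clock to its next arrival and return the arriving edge. This generates the correct transition law. Let $t_x$ be the clock of row $x$, and let $\mathbb E_0$ denote expectation under the null.

Let $\pi_1,\dots,\pi_K$ be the policies used, and put $\omega_x=\sum_kw_x^{\pi_k}$. In this appendix, define
$$n_x=c_4\Big(\omega_x+\frac{\iota w_x^{\mu_0}}\gamma\Big),\qquad \bar K=c_4\Big(K+\frac\iota\gamma\Big).$$
Then $n=\bar Kw^{\bar\mu}$ for a possibly random mixture policy $\bar\mu$. Moreover, $\bar K\lesssim K+\iota^2N/\epsilon$ and $\log\bar K\lesssim\iota$. Define $y_g(u)=\bar Kv_g^{\bar\mu}u_g$ on heavy groups, and $y_g(u)=0$ on light groups.

**Lemma D.1.** *For sufficiently large $c_4$, every heavy group satisfies $n_xp_g\ge\iota$. Under the null, with probability at least $0.99$, every row containing a heavy group ends with $t_x\le n_x$.*

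*Proof.* The first claim follows from $w_g^{\mu_0}\ge\gamma$. Let $V_x$ be the number of visits to $x$. A row is visited at most once per episode, so $\mathbb E_0e^{V_x-(e-1)\omega_x}\le1$. If $t^{(k)}$ is the row's $k$-th arrival time, then $2^{-k}e^{t^{(k)}/2}$ is a martingale.

Markov's inequality, Ville's inequality and a union bound give $V_x\le2\omega_x+\log(200N)$ and $t_x\le2V_x+2\log(200N)$ for all rows, with probability at least $0.99$. A row containing a heavy group has $w_x^{\mu_0}/\gamma\ge1$, which completes the proof. ∎

### D.2 Planned Testers

**Lemma D.2.** *Let $y$ be a finitely supported random vector in $[0,R]^d$, where $R\ge1$, and put $\ell=\log(20R\sqrt d)$. Suppose that every finite nonempty set $\mathcal B$ of nonnegative unit vectors satisfies*
$$\mathbb E\max_{b\in\mathcal B}\langle b,y\rangle\le\kappa\sqrt{\log(e|\mathcal B|)}.$$
*If $\kappa\le c\ell^{-3/2}$, there is a set $\Omega$ with $\mathbb P(y\in\Omega)\ge0.99$ such that, for an independent copy $y'$,*
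$$\mathbb E\big[\mathbf 1\{y,y'\in\Omega\}\,e^{\langle y,y'\rangle}\big]\le1.01.$$

*Proof.* Put $\theta^2=1/(3200\ell)$.

*Step 1: removing detectable parts.* Start with $\Omega$ equal to the support of $y$. Whenever a nonnegative unit vector $b$ and a number $t>0$ define a set $F=\{y\in\Omega:\langle b,y\rangle\ge t\}$ with $\mathbb P(F)>e^{1-t^2/\theta^2}$, remove $F$ from $\Omega$. The process terminates because the support is finite.

Assign a removed set to level $i\ge0$ if $\log(e/\mathbb P(F))\in[2^i,2^{i+1})$. Its threshold satisfies $\theta2^{i/2}\le t\le R\sqrt d$, so there are $O(\ell)$ levels. The removed sets are disjoint, so the vectors used at a nonempty level $i$ form a set $\mathcal B_i$ with $\log(e|\mathcal B_i|)\le2^{i+1}$. Applying the hypothesis to $\mathcal B_i$ shows that this level has total probability at most $\sqrt2\,\kappa/\theta$. For sufficiently small $c$, the total removed probability is at most $0.01$.

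*Step 2: weighted means.* Let $0\le f\le\mathbf 1_\Omega$ and $m=\mathbb Ef>0$. For every nonnegative unit vector $b$, the stopping condition gives
$$\mathbb E[f\langle b,y\rangle]\le\int_0^\infty\min\{m,e^{1-t^2/\theta^2}\}\,dt\le2\theta m\sqrt{\log(e/m)}.$$
Since $\mathbb E[fy]$ is nonnegative,
$$\|\mathbb E[fy]\|^2\le4\theta^2m^2\log(e/m).\tag{D.1}$$

*Step 3: moments of the overlap.* For $I\in[d]^r$, put $y^I=\prod_{j\le r}y_{I_j}$ and $m_I=\mathbb E[\mathbf 1_\Omega y^I]$. Then
$$M_r:=\mathbb E\big[\mathbf 1\{y,y'\in\Omega\}\langle y,y'\rangle^r\big]=\sum_{I\in[d]^r}m_I^2.$$
Nonnegativity lets us use $f=\mathbf 1_\Omega y^I/R^r$ in (D.1). Summing over $I$ gives
$$M_{r+1}\le4\theta^2\sum_{I\in[d]^r}m_I^2\log(eR^r/m_I).$$
Let $\zeta=1/(20\sqrt d)$. The function $m^2\log(eR^r/m)$ is increasing on $(0,R^r]$. Replacing $m$ by $\max\{m,\zeta^r\}$ bounds it by $(r+1)\ell(m^2+\zeta^{2r})$. Therefore
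$$M_{r+1}\le\frac{r+1}{800}\big(M_r+400^{-r}\big).$$
Since $M_0\le1$, induction gives $M_r\le r!\,400^{-r}$. Hence $\sum_rM_r/r!\le400/399$. ∎

**Proof of the first inequality in Theorem 3.** Fix a finitely supported $\nu$ on $\mathcal U(\epsilon')$. For a planned tester, $n$ is determined by the plan. Reveal each row containing a heavy group up to time $n_x$. Reveal all other rows completely, since their laws do not depend on the hypothesis. Simulate the tester on these data, and reject if it needs an unrevealed arrival.

This procedure rejects with probability at most $0.02$ under the null. It rejects with probability at least $0.33$ when $u\sim\nu$ and the signs are uniform. For some plan, the two laws of the revealed data are therefore at total variation distance at least $0.31$. Fix that plan.

Let $L_{u,\sigma}$ be the likelihood ratio of the revealed data. The Poisson likelihood formula gives
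$$\mathbb E_0[L_{u,\sigma}L_{u',\sigma'}]=\exp\Big(\sum_zn_xp_z\sigma_z\sigma'_z\xi_z\xi'_z\Big).$$
Using $\cosh t\le e^{t^2/2}$ and $\sum_{z\in g}p_z^2\le2p_g^2/k_g$, the average of this expression over the signs is at most $e^{\langle y(u),y(u')\rangle}$.

The vector $y(u)$ satisfies the scan hypothesis of Lemma D.2 with
$$\kappa=\bar K\sup_\alpha\mathbb E_\nu\operatorname{score}_\alpha(u),\qquad R=\bar K,\qquad d\le NS.$$
Thus $\ell\lesssim\iota$. Suppose that $\kappa\le c\iota^{-3/2}$, and let $L_\Omega=\mathbb E_{u,\sigma}[\mathbf 1\{y(u)\in\Omega\}L_{u,\sigma}]$. Under the null, $L_\Omega$ has mean at least $0.99$ and variance at most $0.03$. The full likelihood ratio $L\ge L_\Omega$ has mean one, so
$$\mathbb E_0|L-1|\le0.02+\sqrt{0.03}<0.2.$$
This contradicts the lower bound on total variation. Hence $\kappa\gtrsim\iota^{-3/2}$ for every $\nu$, and (A.1) gives $\bar K\gtrsim\iota^{-3/2}\mathcal C(\epsilon')$. ∎

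### D.3 Adaptive Testers

**Lemma D.3.** *For any tester as in Section D.1 and every $u\in\mathcal U(\epsilon')$, we have $\mathbb E_0\|y(u)\|\gtrsim\iota^{-1/2}$.*

*Proof.* Put $\kappa=\mathbb E_0\|y(u)\|$. Concatenate the pieces of the row processes in the order in which the tester reads them. Let $O_z$ and $t_x$ denote the current counts and clocks. The likelihood ratio of the mixture over signs is $\prod_zL_z$, where
$$L_z=\tfrac12\sum_{\sigma=\pm1}(1+\sigma\xi_z)^{O_z}e^{-\sigma\xi_zp_zt_x}.$$
At an arrival of $z$, the factor $L_z$ is multiplied by $1+\varphi_z$. Between arrivals, its logarithmic derivative in $t_x$ is $-p_z\varphi_z$. Here
$$\varphi_z=\xi_z\tanh\big(O_z\operatorname{artanh}\xi_z-\xi_zp_zt_x\big).$$
We have $|\varphi_z|\le1/2$, and $\varphi_z=0$ outside heavy groups. Since $|\operatorname{artanh}\xi-\xi|\le\xi^3/2$ for $0\le\xi\le1/2$,
$$|\varphi_z|\le u_g|O_z-p_zt_x|+u_g^2p_zt_x\qquad(z\in g).\tag{D.2}$$

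For heavy groups, define $\tilde y_g=(p_gt_x+\iota)u_g/\sqrt{k_g}$. Stop the experiment early if either of the following occurs:

- (a) $\|\tilde y\|>200\kappa$.
- (b) $|\sqrt{O(E)}-\sqrt{p(E)t_x}|>c_5\sqrt\iota$, where $E$ is a heavy group or a single edge of one.

On the event of Lemma D.1, we have $\tilde y\le2y(u)$ at all times. By Markov's inequality, with null probability at least $0.98$, condition (a) never occurs and all relevant clocks stay below $\bar K$. Apply (C.1) at the integer times up to $\bar K+1$, and use monotonicity of the counts between them. For sufficiently large $c_5$, condition (b) adds probability at most $0.01$.

The event that the tester accepts without an early stop thus has null probability at least $0.96$. Under the mixture, it has probability at most $0.67$. By Pinsker's inequality, the KL divergence from the null law of the stopped history to its mixture law is bounded below by an absolute constant.

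We now bound this divergence from above. Compensating the jumps of the log-likelihood ratio gives
$$\operatorname{KL}=\mathbb E_0\sum_z\int p_z\big(\varphi_z-\log(1+\varphi_z)\big)\,dt_x\le\mathbb E_0\sum_z\int p_z\varphi_z^2\,dt_x,$$
where the integrals run until the experiment stops. Before (b) occurs,
$$\sum_{z\in g}(O_z-p_zt_x)^2\lesssim\iota\big(O(g)+p_gt_x\big)\lesssim\iota(p_gt_x+\iota).$$
Together with (D.2), this yields
$$\sum_{z\in g}p_z\varphi_z^2\lesssim\frac{\iota\,p_gu_g^2(p_gt_x+\iota)}{k_g}+\frac{p_g^3u_g^4t_x^2}{k_g^2}.$$
Integrating, with $\tilde y$ evaluated at the stopping time, we obtain
$$\operatorname{KL}\lesssim\mathbb E_0\sum_g(\iota\tilde y_g^2+\tilde y_g^3).\tag{D.3}$$
The initial value of $\tilde y$ is deterministic, so the probability bound above shows that (a) does not hold initially. The clocks are continuous, so $\|\tilde y\|\le200\kappa$ at the stopping time. Hence $1\lesssim\iota\kappa^2+\kappa^3$, which proves the lemma. ∎

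**Proof of the second inequality in Theorem 3.** The null law of $\bar\mu$ does not depend on $u$. Averaging Lemma D.3 over any $\nu$ gives
$$\bar K\sup_\mu\mathbb E_\nu\|v^\mu\circ u\|\gtrsim\iota^{-1/2}.$$
Apply (A.1). ∎

## Appendix E: Proofs for the Examples

### E.1 Proof of Proposition 7

Each action is one group, and $D_\pi(u)=A^{-1}\sum_a\sqrt{u_a}$. Choose an action uniformly, and audit it with its coordinate vector. On $\mathcal U(\epsilon)$, the expected score is $\sum_au_a/(\sqrt2A)\ge\epsilon^2/\sqrt2$. Theorem 2 gives the upper bound, since $N/\epsilon=A/\epsilon\le1/\epsilon^2$.

For a fixed-list tester, the vector $n$ of Section D.1 is deterministic. We may assume the bound on $K$ used there, since otherwise the claim already holds. Choose $\lceil A/2\rceil$ actions with $n_a\le2\bar K/A$. Put $u_a=4\epsilon'^2$ on these actions and $u_a=0$ on the rest. Then $u\in\mathcal U(\epsilon')$ and $\|y(u)\|\lesssim\bar K\epsilon'^2/\sqrt A$. Lemma D.3 gives
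$$K+\frac{\iota^2A}\epsilon\gtrsim\frac{\sqrt A}{\sqrt\iota\,\epsilon'^2}.$$
For $\epsilon\le c/A$, the ratio of the additive term to the right side is $O(\iota^{9/2}\sqrt\epsilon)$, with $\iota\lesssim\log(1/\epsilon)$. The additive term can therefore be absorbed. ∎

### E.2 The Adaptive Bound in Proposition 6

Theorem 3 and the bound $\mathcal C_0(\epsilon')\ge A/\epsilon'^2$ supply the term $A$ in $\Gamma$. For the other term, use the prior from Appendix A, with $u_{sa_s}=\epsilon'^2$.

The policy $\mu_0$ is uniform, so all second-step groups are heavy. Also $\sum_an_{sa}=\bar K/S$ for every state. Repeat the proof of Lemma D.3, replacing (a) by the condition that $\sum_a(t_{sa}+\iota)>2\bar K/S$ for some $s$. As before, the divergence between the stopped histories must be bounded below by an absolute constant.

Compute $L_z$, $\varphi_z$ and $\tilde y_g$ for each second-step row as though its profile entry were $\epsilon'^2$. Let $L_{sa}$ be the product of its two factors
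$$L_z=(1-\xi_z^2)^{O_z/2}\cosh\big(O_z\operatorname{artanh}\xi_z-\xi_zp_zt_x\big).$$
Suppose that $\bar K\epsilon'^2\le cS/\iota$. The stopping conditions then keep every $L_{sa}$ in $[1/2,2]$. The posterior probability that $a_s=a$ is $L_{sa}/\sum_{a'}L_{sa'}\le4/A$.

In the divergence formula, $\varphi_z$ is now multiplied by this posterior probability. Since $\tilde y_g\le1$ and $\sum_a\tilde y_{sa}\le2\bar K\epsilon'^2/S$, equation (D.3) becomes
$$\operatorname{KL}\lesssim\frac\iota{A^2}\,\mathbb E_0\sum_{s,a}\tilde y_{sa}^2\lesssim\frac{\iota\bar K^2\epsilon'^4}{A^2S}.$$
It follows that $\bar K\epsilon'^2\gtrsim\min\{S/\iota,\ A\sqrt{S/\iota}\}$. For $\epsilon\le c/(SA)^2$, the additive terms are absorbed as in Section E.1. Thus $K_{\rm adapt}(\epsilon)=\widetilde\Omega(\Gamma/\epsilon^2)$, and Theorem 2 supplies the matching upper bound. ∎
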